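\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{GANs Training: Convergence by Learning Rate Control\\ of the Discriminator Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent-ascent can fail because it rotates around equilibria, and because the objective is not convex in the generator. This paper shows that the discriminator can remove both obstacles through its learning rates alone. The generator runs plain gradient descent at a constant rate. Each coordinate of the discriminator adjusts its rate by an explicit feedback rule, within a factor $1\pm\eps$ of a base rate, for an arbitrarily small $\eps>0$.

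For smooth objectives that are concave in the discriminator and arbitrary in the generator, the gradients are square summable, under a nondegeneracy condition which allows linear discriminators and with a fixed ratio of time scales. If the objective is also convex in the generator, the iterates converge to a saddle point and the last gradient has norm $O(1/T)$, which is optimal among first-order methods. The bounds are dimension free. The required ratio of time scales, and the dependence of the convex rate on $\eps$, are sharp up to universal constants. In contrast, no control with one rate per player, or one per layer, can guarantee convergence.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \citep{goodfellow} is trained by letting a discriminator $w$ increase, and a generator $\theta$ decrease, a common objective $g(w,\theta)$. Two things can go wrong with this gradient descent-ascent (GDA). It may spiral away from the equilibrium, even when $g$ is bilinear. Moreover, $g$ is rarely convex in $\theta$, even in models where it is concave in $w$. \citet{guo} document both difficulties, formulate the choice of clipped learning rates as a control problem, and suggest that hyper-parameters may be enough to overcome them. Their analysis concerns the value function of the control problem. It leaves open whether any clipped control makes the training converge.

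Most known remedies change the direction of the update. For convex-concave objectives they include extragradient and optimistic steps \citep{korpelevich,popov}, negative momentum \citep{swa}, and anchoring, which attains the optimal gradient norm $O(1/T)$ after $T$ steps \citep{yoon}. Beyond convexity they include smoothing \citep{zhang} and additive feedback controllers \citep{stooke,luo}.

Less is known when only the learning rates may change. \citet{bowling} obtain convergence in games with two actions per player by switching between two rates. \citet{sa} show that prescribed nonnegative rates fail on bilinear problems, and that schedules with negative rates succeed. Their guarantee is optimal for quadratic objectives, and is $O(T^{-1/2})$ for the best iterate on general convex-concave ones. \citet{wu} bring the extragradient method close to $O(1/T)$ on biaffine problems through its step sizes. For non-convex generators, GDA with two time scales works when $g$ is strongly concave in $w$ \citep{lin}. When $g$ is merely concave, the guarantee in that work concerns the Moreau envelope of $\max_w g$, and the gradient of $g$ need not become small.

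\paragraph{Our work.} We give one feedback rule for the coordinatewise learning rates of the discriminator. It keeps them in $[(1-\eps)\eta,(1+\eps)\eta]$ and uses only the discriminator's own past gradients. The generator keeps a constant rate $\tau^2\eta$. Updates are simultaneous, with one gradient evaluation per step. Let $\nabla g$ be $L$-Lipschitz, let $g$ be concave in $w$, and let $\eta$ be a small multiple of $\eps/L$.
\begin{itemize}
\item \emph{Non-convex generator} (Theorem \ref{T1} and Corollary \ref{C1}). Under a nondegeneracy condition, the training obeys the same kind of descent inequality as gradient descent in minimization. This gives $\nabla g\to0$ without strong concavity. For generic objectives and a slow enough generator, it gives geometric convergence of every trajectory that stays in a given compact set.
\item \emph{Convex generator} (Theorem \ref{T2}). With $\tau=1$, the iterates converge to a saddle point and the last gradient has norm $O(LD/(\eps^2T))$, where $D$ is the initial distance to the saddle points. Under an error bound the rate becomes linear, with no restart and no knowledge of the bound.
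\item \emph{Limits of tuning} (Propositions \ref{Pshared} and \ref{Plower}). The condition on $\tau$ and the factor $\eps^{-2}$ cannot be improved. Rates that are shared between coordinates on both sides, as in the model of \citet{guo}, cannot guarantee convergence at all.
\end{itemize}

The rule combines three classical devices: the stop operator of hysteresis theory \citep{brokate}, a clipped optimistic correction \citep{popov}, and a relay. The damping it creates is that of the hysteretic spring of \citet{reid}, and is close in spirit to the ``win or learn fast'' principle of \citet{bowling}. The idea of controlling only one player appears, with unclipped additive terms, in \citet{stooke}. The main technical result here is a dissipation inequality (Proposition \ref{Pdiss}) in which discretization errors do not accumulate over time, although the generator is not damped.

The convergence results assume exact gradients and unconstrained parameters. The universal constants are very conservative, and no numerical claim is made.

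\paragraph{Notations.}
\begin{itemize}
\item We write $q=(w,\theta)\in\R^M\times\R^N$, $g_w=\nabla_wg$ and $g_\theta=\nabla_\theta g$. Superscripts $w$ and $\theta$ denote the two blocks of a vector. Norms are Euclidean, and $\bullet$ is the componentwise product.
\item We set $\Delta x_t=x_{t+1}-x_t$, $\clip(x;h)=(-h)\vee(x\wedge h)$, $\psi(x)=x|x|$, and $\sign(0)=1$.
\item $C$ is a universal constant that may change from line to line, and $c\in(0,1)$ is a sufficiently small universal constant. Whenever a term is absorbed by decreasing $c$, the constants involved do not depend on $c$.
\end{itemize}

\section{GANs: Convexity and Learning Rate Tuning}

\paragraph{GANs as minimax games.} We study $\min_\theta\max_w g(w,\theta)$ under the following standing assumption.

\begin{Assumption}\label{A1}
The gradient $\nabla g$ is $L$-Lipschitz, and $g(\cdot,\theta)$ is concave for every $\theta$.
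\end{Assumption}

Concavity in $w$ holds whenever the discriminator's score is linear in $w$, for both the vanilla and the Wasserstein loss. In the second case $g$ is linear in $w$, so strong concavity is not available.

\paragraph{Counterexample.} Take $M=N=1$, $0<\mu\le L/2$, and
\begin{equation}\label{ex}
g(w,\theta)=\mu w\theta-L\theta^2/4 .
\end{equation}
The origin is the only stationary point, and it solves the minimax problem. A GDA step with rates $\alpha,\alpha'\ge0$ for $w,\theta$ is a linear map with determinant $1+\alpha'L/2+\alpha\alpha'\mu^2\ge1$. Hence no prescribed schedule converges from all initial points, whatever the time scales. This is the determinant argument of \citet{sa}, and it shows that nonnegative rates must be chosen by feedback.

\paragraph{Shared learning rates.} Even feedback fails if rates are shared.

\begin{prop}\label{Pshared}
Let $g=L(w_1\theta_1+w_2\theta_2)$ and $A(q)=w_1\theta_2-w_2\theta_1$. Suppose that at each GDA step $w_1,w_2$ use a common rate $\alpha_t\ge0$ and $\theta_1,\theta_2$ use a common rate $\alpha'_t\ge0$, chosen in any way. Then $\|\nabla g(q_t)\|^2\ge2L^2|A(q_0)|$ for all $t$.
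\end{prop}

\begin{proof}[Proof (For Proposition \ref{Pshared})]
Expanding the determinant gives $A(q_{t+1})=(1+\alpha_t\alpha_t'L^2)A(q_t)$. Moreover, $\|\nabla g\|^2\ge2L^2|A|$.
\end{proof}

Noise does not help. In the diffusion model of \citet{guo}, each player has one bounded scalar control, the two Brownian motions are independent, and the volatilities have linear growth. By It\^o's formula $A(q(t))$ is then a martingale. Thus $\mathbb{E}\|\nabla g(q(T))\|^2\ge2L^2|A(q(0))|$ for all admissible controls, including optimal ones.

\section{Control Formulation of GANs Training}

Fix a clipping level $\eps\in(0,1/10]$, a base rate $\eta>0$, and a time scale parameter $\tau\in(0,1]$. The training dynamics is
\begin{equation}\label{gda}
w_{t+1}=w_t+\eta\,u_t\bullet g_w(q_t),\qquad
\theta_{t+1}=\theta_t-\tau^2\eta\,g_\theta(q_t),\qquad u_t\in[1-\eps,1+\eps]^M .
\end{equation}

\paragraph{Adaptive learning rate.} Put $b=\eps/5\le0.02$. Each coordinate $i$ of the discriminator runs the following scalar recursion on its own signal $f_t=-\partial_{w_i}g(q_t)$, starting from $f_{-1}=f_0$ and $e_{-1}=r_0=0$:
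\begin{equation}\label{rule}
\begin{aligned}
e_t&=\clip\big(e_{t-1}+f_t-f_{t-1};\,b|f_t|\big), &
o_t&=\clip\big(64(f_t-f_{t-1});\,b|f_t|\big),\\
v_t&=f_t+e_t+o_t-3b|f_t|\sign(r_t),\qquad &
r_{t+1}&=r_t+\eta\,(v_t-f_t/2).
\end{aligned}
\end{equation}
Its multiplier is $u_t=v_t/f_t$, with $u_t=1$ if $f_t=0$. Since $|v_t-f_t|\le5b|f_t|$, we have $|u_t-1|\le\eps$.

To see the idea, take a convex-concave $g$, put $F=(-g_w,g_\theta)$, and pass to continuous time with $\tau=1$. Suppose each discriminator coordinate uses the multiplier $1+b$ while $|f|$ grows and $1-b$ while it shrinks. Monotonicity of $F$ formally gives
\[
\frac{d}{dt}\|F\|^2+b\sum_{i\le M}\Big|\frac{d}{dt}\psi(f^i)\Big|\le0 .
\]
Thus every change of the discriminator's gradient costs energy, however slowly it happens. The term $e_t$ is a Lipschitz version of this switch. The term $o_t$ pays for discretization. The relay $\sign(r_t)$ keeps the iterates bounded in the convex case.

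\paragraph{Vector notation.} Outside Section \ref{Sscalar}, the letters $e_t$ and $v_t$ denote vectors. We set
\[
F_t=\big(-g_w(q_t),\,\tau g_\theta(q_t)\big),\qquad v_t=(u_t\bullet F^w_t,\,F^\theta_t),\qquad m_t=F^w_t-e_t ,
\]
so that $\Delta w_t=-\eta v_t^w$ and $\Delta\theta_t=-\tau\eta v^\theta_t$. Define the energy and the variation
\[
W_t=\frac12\Big(\|F_t\|^2+\|e_t\|^2-3b\sum_{i\le M}\sign(r^i_t)\psi(f^i_t)\Big),\qquad
V_{s,t}=\sum_{j=s}^{t-1}\sum_{i\le M}|\Delta\psi(m^i_j)| .
\]
Since $b\le0.02$ and $(x-y)^2\le2|\psi(x)-\psi(y)|$, we have
\begin{equation}\label{basic}
0.47\|F_t\|^2\le W_t\le0.531\|F_t\|^2,\qquad \|m_t-m_s\|^2\le2V_{s,t}.
\end{equation}

\section{Dissipation in Controlled GANs Training}

\subsection{Estimates for a Single Coordinate}\label{Sscalar}

In this subsection $(f_t)$ is an arbitrary real sequence fed into \eqref{rule}. Put $\delta_t=\Delta f_t$, $m_t=f_t-e_t$, $a_t=\sign(r_t)$, and
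\[
W_t=\tfrac12\big(f_t^2+e_t^2-3ba_t\psi(f_t)\big),\quad
\kappa_t=f_{t+1}^2\mathbf 1_{\{a_{t+1}\ne a_t\}},\quad
\nu_t=\delta_to_{t+1}=\min\big(64\delta_t^2,\,b|f_{t+1}\delta_t|\big).
\]

\begin{lem}\label{L1}
For every $t\ge0$,
\begin{align}
\delta_tv_t&\ge\Delta W_t+\tfrac b3|\Delta\psi(m_t)|+3b\kappa_t+\tfrac12\nu_{t-1}-2\delta_t^2-32(\delta_t-\delta_{t-1})^2,\label{L1a}\\
|\Delta v_t|&\le2.1|\delta_t|+64|\delta_t-\delta_{t-1}|+6b\sqrt{\kappa_t}.\label{L1b}
\end{align}
\end{lem}

\begin{proof}[Proof (For Lemma \ref{L1})]
The map $\clip$ is $1$-Lipschitz in each argument, and $e_t=\clip(e_t;b|f_t|)$. Hence $|\Delta e_t|\le(1+b)|\delta_t|$ and $|\Delta o_t|\le64|\delta_t-\delta_{t-1}|+b|\delta_t|$. Also $|\Delta(a_t|f_t|)|\le|\delta_t|+2\sqrt{\kappa_t}$. This gives \eqref{L1b}, as well as $|\Delta m_t|\le2.1|\delta_t|$.

For \eqref{L1a} we treat the four terms of $v_t$ in turn, using
\begin{equation}\label{taylor}
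\big|\psi(y)-\psi(x)-2|x|(y-x)\big|\le(y-x)^2 .
\end{equation}
First, $\delta_tf_t=\frac12\Delta(f_t^2)-\frac12\delta_t^2$.

Second, $\Delta m_t=e_t+\delta_t-e_{t+1}$ is the amount removed by clipping, so $e_{t+1}\Delta m_t=b|f_{t+1}||\Delta m_t|$. Therefore
\[
\delta_te_t=b|f_{t+1}||\Delta m_t|+\tfrac12\Delta(e_t^2)+\tfrac12(\Delta e_t)^2-\delta_t\Delta e_t
\ge b|f_{t+1}||\Delta m_t|+\tfrac12\Delta(e_t^2)-\tfrac12\delta_t^2 .
\]
By \eqref{taylor} and $|m_{t+1}|\le(1+b)|f_{t+1}|$, we also have $|\Delta\psi(m_t)|\le3|f_{t+1}||\Delta m_t|+5\delta_t^2$.

Third, $o_t^2\le64\nu_{t-1}$, so Young's inequality gives
\[
\delta_to_t=\nu_{t-1}+(\delta_t-\delta_{t-1})o_t\ge\tfrac12\nu_{t-1}-32(\delta_t-\delta_{t-1})^2 .
\]

Fourth, \eqref{taylor} gives
\[
-2a_t|f_t|\delta_t\ge-\Delta\big(a_t\psi(f_t)\big)+(a_{t+1}-a_t)\psi(f_{t+1})-\delta_t^2 .
\]
Suppose $a_{t+1}\ne a_t$. Since $\Delta r_t=\eta(u_t-\frac12)f_t$, we have $a_{t+1}f_t>0$. Then either $a_{t+1}f_{t+1}\ge0$ or $|f_{t+1}|\le|\delta_t|$. In all cases, $(a_{t+1}-a_t)\psi(f_{t+1})\ge2\kappa_t-4\delta_t^2$.

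Multiply the fourth estimate by $3b/2$ and add the other three. The total coefficient of $-\delta_t^2$ is $1+5b/3+15b/2\le2$.
\end{proof}

The next lemma shows that clipping does not destroy the effect of $o_t$ when $f$ is nearly affine.

\begin{lem}\label{L2}
Let $n\ge512/b$. Take all sums over a block of $n$ consecutive indices, and let $\bar\delta$ be the mean of $\delta_j$ on the block. Then
\[
\sum\delta_j^2\le\frac18\sum\nu_j+257\sum(\delta_j-\bar\delta)^2 .
\]
\end{lem}

\begin{proof}[Proof (For Lemma \ref{L2})]
Number the block $0,\dots,n-1$ and put $R=\sum(\delta_j-\bar\delta)^2$, so that $\sum\delta_j^2=n\bar\delta^2+R$. We may assume $n\bar\delta^2>256R$. Then $|f_j-f_0-j\bar\delta|\le\sqrt{nR}\le n|\bar\delta|/16$ for $0\le j\le n$.

At most $n/64$ indices satisfy $|\delta_j|<|\bar\delta|/2$, and at most $n/4+1$ satisfy $|f_0+(j+1)\bar\delta|<n|\bar\delta|/8$. At least $n/2$ indices remain. For each of them $|f_{j+1}|\ge n|\bar\delta|/16$, so $\nu_j\ge\min(16,bn/32)\bar\delta^2=16\bar\delta^2$. Thus $\sum\nu_j\ge8n\bar\delta^2$.
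\end{proof}

\subsection{Monotone Operators along a Path}

A Lipschitz monotone operator cannot oscillate along a nearly straight path unless it is strictly monotone there. For $n=2$, the following lemma is related to the transportation formula of \citet{burachik}.

\begin{lem}\label{L3}
Let $G:\R^d\to\R^d$ be monotone and $L$-Lipschitz. Given $y_0,\dots,y_n$, put $\delta_j=G(y_{j+1})-G(y_j)$ and let $\bar\delta$ be the mean of $\delta_0,\dots,\delta_{n-1}$. Then
\[
\sum_{j=0}^{n-1}\|\delta_j-\bar\delta\|^2\le16nL\sum_{j=0}^{n-1}\ip{\delta_j}{\Delta y_j}+2n^2L^2\sum_{j=1}^{n-1}\|\Delta y_j-\Delta y_{j-1}\|^2 .
\]
\end{lem}

\begin{proof}[Proof (For Lemma \ref{L3})]
Call the three sums $R$, $P$ and $A$. Let $\zeta_j=G(y_j)-G(y_0)-j\bar\delta$. Then $\zeta_0=\zeta_n=0$, $\Delta\zeta_j=\delta_j-\bar\delta$, and $\|\zeta_j\|^2\le nR$. Put
\[
\gamma=\frac1{8nL},\qquad \hat y_j=y_j-\gamma\zeta_j,\qquad \chi_j=G(\hat y_j)-G(y_j),
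\]
so that $\|\chi_j\|\le\gamma L\|\zeta_j\|$. Monotonicity along $(\hat y_j)$ and summation by parts give
\begin{align*}
0\le\sum_{j=0}^{n-1}\ip{\delta_j+\Delta\chi_j}{\Delta\hat y_j}
&=P-\gamma R-\sum_{j=1}^{n-1}\ip{\chi_j}{\Delta\hat y_j-\Delta\hat y_{j-1}}\\
&\le P-\gamma R+\gamma Ln\sqrt R\,\big(\sqrt A+2\gamma\sqrt R\big).
\end{align*}
Hence $R\le8nLP+nL\sqrt{RA}+R/4\le8nLP+n^2L^2A+R/2$.
\end{proof}

\subsection{The Dissipation Inequality}

\begin{prop}\label{Pdiss}
Assume Assumption \ref{A1} and $\eta\le c\eps/L$. Let $\ell=\tau^2L$; if $g$ is convex in $\theta$, one may take $\ell=0$ instead. There is a universal constant $C_1$ such that, for all $s\le t$,
\[
W_t+\frac b3V_{s,t}\le W_s+C_1\eta L\max_{s\le j\le t}\|F_j\|^2+C_1\eta\ell\sum_{j=s}^{t-1}\|F_j^\theta\|^2 .
\]
\end{prop}

\begin{proof}[Proof (For Proposition \ref{Pdiss})]
Replace $\theta$ by $\theta/\tau$ and $g$ by $(w,\theta)\mapsto g(w,\tau\theta)$. This preserves Assumption \ref{A1} and the sequences $F_t$ and $v_t$. We may thus assume that $\tau=1$ and that $g+\frac\ell2\|\theta\|^2$ is convex in $\theta$, where $\ell\le L$. Write $F=(-g_w,g_\theta)$. Comparing both $g(q)$ and $g(q')$ with $g(w,\theta')$ gives
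\begin{equation}\label{mixed}
g(q')-g(q)\ge\ip{F^\theta(q)}{\theta'-\theta}-\ip{F^w(q')}{w'-w}-\tfrac\ell2\|\theta'-\theta\|^2 .
\end{equation}
In particular $\tilde F(q)=F(q)+\ell(0,\theta)$ is monotone. It is also $2L$-Lipschitz.

Let $\delta_j=\Delta F_j$, with $\delta_{-1}=0$, and let $\tilde\delta_j=\delta_j-\eta\ell(0,F^\theta_j)$ be the increments of $\tilde F$. With sums in $j$ running over $s\le j<t$, define
\begin{gather*}
S=\sum\|\delta_j\|^2,\qquad H=\sum\|\delta_j-\delta_{j-1}\|^2,\qquad U=\sum\|\Delta v_j\|^2,\qquad P=-\sum\ip{\tilde\delta_j}{v_j},\\
J=3b\sum\sum_{i\le M}\kappa^i_j,\qquad \Gamma=\sum\sum_{i\le M}\nu_j^i,\qquad
B=\eta L\max_{s\le j\le t}\|F_j\|^2+\eta\ell\sum\|F^\theta_j\|^2 .
\end{gather*}
Split $S=S^w+S^\theta$ and $U=U^w+S^\theta$ by player. Every term of $P$ is nonnegative, and
\[
\Big|P+\sum\ip{\delta_j}{v_j}\Big|\le B,\qquad \sum\|\tilde\delta_j-\delta_j\|^2\le B .
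\]
From $\|\delta_j\|\le1.1\eta L\|F_j\|$ we get $\|\delta_j\|\le2\eta L\min(\|F_j\|,\|F_{j+1}\|)$. Individual terms therefore satisfy
\begin{equation}\label{single}
\|\delta_j\|^2\le4\eta LB\quad(s-1\le j<t),\qquad \|\delta_j\|\|v_j\|\le3B\quad(s\le j<t).
\end{equation}
Finally, \eqref{L1b} gives
\begin{equation}\label{Ubound}
\sqrt{U^w}\le2.1\sqrt{S^w}+64\sqrt H+\tfrac12\sqrt J .
\end{equation}

\emph{Step 1: energy balance.} Sum \eqref{L1a} over time and over the discriminator's coordinates. For the generator use $\ip{\delta_j^\theta}{v^\theta_j}=\frac12\Delta\|F^\theta_j\|^2-\frac12\|\delta_j^\theta\|^2$. By \eqref{single}, shifting the index of $\nu$ costs at most $CB$. We obtain
\begin{equation}\label{s1}
P+J+\tfrac12\Gamma+\tfrac b3V_{s,t}\le W_s-W_t+2S^w+\tfrac12S^\theta+32H+CB .
\end{equation}

\emph{Step 2: fast oscillations.} Let $n=\lceil512/b\rceil$ and $\beta=n\eta L$, so that $\beta\le2561c\le1$. Cut $\{s,\dots,t-1\}$ into blocks of length $n$ and a remainder of length less than $n$. Let $R$ be the sum of $\|\delta_j-\bar\delta\|^2$ over the complete blocks, where $\bar\delta$ is the mean of the block containing $j$.

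Apply Lemma \ref{L3} to $\tilde F$ on each complete block, and on each triple $q_{j-1},q_j,q_{j+1}$ with $s<j<t$. Since $\Delta q_j=-\eta v_j$, this gives $R+H\le C\beta P+C\beta^2U+CB$. Here $CB$ covers the passage from $\tilde\delta$ to $\delta$ and the first term of $H$. By \eqref{Ubound}, $U\le C(S+H+J)$. For small $c$ we absorb $H$ and get
\begin{equation}\label{s2}
R+H\le C\beta(P+S+J)+CB .
\end{equation}

\emph{Step 3: increments of the discriminator's gradient.} Apply Lemma \ref{L2} to each coordinate and each complete block. By \eqref{single}, the remainder contributes at most $4\beta B$ to $S^w$. Hence
\begin{equation}\label{s3}
4S^w\le\tfrac12\Gamma+CR+CB .
\end{equation}

\emph{Step 4: increments of the generator's gradient.} Here we use that $F$ comes from a function, which is more than monotonicity. Label four consecutive iterates $q_0,\dots,q_3$, and add \eqref{mixed} along the cycle $q_0\to q_3\to q_2\to q_1\to q_0$. The values of $g$ cancel, and division by $\eta$ leaves
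\[
\sum_{l=0}^2\Big(\ip{F^\theta_{l+1}-F_0^\theta}{v^\theta_l}+\ip{F^w_3-F^w_l}{v^w_l}\Big)\le2\eta\ell\sum_{l=0}^2\|F^\theta_l\|^2 .
\]
Since $\Delta v^\theta_l=\delta^\theta_l$, the left side equals
\begin{align*}
&\sum_{l=0}^2\Big((3-l)\ip{\delta^\theta_l}{v^\theta_l}+(l+1)\ip{\delta^w_l}{v^w_l}\Big)
+\tfrac52\|\delta_0^\theta\|^2+\tfrac32\|\delta^\theta_1\|^2-\tfrac12\|\delta_1^\theta-\delta_0^\theta\|^2\\
&\qquad-\ip{\delta_1^w+\delta^w_2}{\Delta v_0^w}-2\ip{\delta_2^w}{\Delta v_1^w}.
\end{align*}
Sum over all such quadruples in $[s,t]$. Use \eqref{single} for the boundedly many missing terms at the two ends, and the Cauchy--Schwarz inequality for the last line. This gives
\[
4S^\theta\le6P+\tfrac12H+4\sqrt{S^wU^w}+CB ,
\]
which also holds when $t-s<3$, by \eqref{single}. From \eqref{Ubound} and Young's inequality, $\sqrt{S^wU^w}\le3S^w+J+CH$. Therefore
\begin{equation}\label{s4}
S^\theta\le\tfrac32P+3S^w+J+CH+CB .
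\end{equation}

\emph{Step 5: conclusion.} Adding \eqref{s1}, \eqref{s3} and $0.6$ times \eqref{s4} yields
\[
0.1P+0.4J+0.2S^w+0.1S^\theta+\tfrac b3V_{s,t}\le W_s-W_t+C(R+H+B).
\]
Insert \eqref{s2}. For small $c$, the resulting term $C\beta(P+S+J)$ is absorbed by the left side.
\end{proof}

\section{Analysis of Convergence and Hyper-parameters}

\subsection{Non-convex Generator}

In place of strong concavity we use the following condition on a set $K\subset\R^{M+N}$. It says that two nearly stationary points with close generators have close discriminators.

\begin{Assumption}\label{A2}
There is $\mu\in(0,L]$ such that, for all $q,q'\in K$,
\[
\mu\|w-w'\|\le\|\nabla g(q)\|+\|\nabla g(q')\|+L\|\theta-\theta'\| .
\]
\end{Assumption}

Recall that $\|F_t\|^2=\|g_w(q_t)\|^2+\tau^2\|g_\theta(q_t)\|^2$.

\begin{theo}\label{T1}
Assume Assumptions \ref{A1} and \ref{A2}. Run \eqref{gda}--\eqref{rule} with $\eta\le c\eps/L$ and $\tau\le c\eps\mu/L$. If $q_s,\dots,q_{T-1}\in K$, then
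\begin{equation}\label{descent}
\eta\sum_{t=s}^{T-1}\|F_t\|^2\le5\big(g(q_s)-g(q_T)\big)+\frac{C\|F_s\|^2}{\eps\mu\tau}.
\end{equation}
\end{theo}

\begin{proof}[Proof (For Theorem \ref{T1})]
Put
\[
X=\eta\sum_{t=s}^{T-1}\|F^w_t\|^2,\qquad Y=\eta\sum_{t=s}^{T-1}\|F^\theta_t\|^2,\qquad
\Lambda=\max_{s\le t\le T}\|F_t\|^2,\qquad E=\frac{\|F_s\|^2}{\eps\mu\tau}.
\]
Apply Proposition \ref{Pdiss} first up to a time where $\Lambda$ is attained, and then up to $T$. With \eqref{basic}, this gives
\begin{equation}\label{n1}
\Lambda+bV_{s,T}\le C\big(\|F_s\|^2+\tau^2LY\big).
\end{equation}
Smoothness of $g$ gives $g(q_{t+1})-g(q_t)\le\eta\ip{F_t^w}{v_t^w}-\eta\|F^\theta_t\|^2+\frac L2\eta^2\|v_t\|^2$. Hence
\begin{equation}\label{n2}
0.9Y\le1.2X+g(q_s)-g(q_T).
\end{equation}
It remains to bound $X$ by a small fraction of $Y$.

Cut $\{s,\dots,T-1\}$ into consecutive phases. A phase starting at $p$, with $\varphi=\|m_p\|$, is $\{p,\dots,p'-1\}$, where $p'$ is the first time after $p$ such that $\|m_{p'}-m_p\|>\varphi/10$ or $p'=T$. For $j$ in this phase,
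\[
\|F^w_j\|\le\frac{\|m_j\|}{1-b}\le1.13\varphi,\qquad \|v_j^w-m_p\|\le6b\|F_j^w\|+\frac\varphi{10}\le\frac\varphi2 .
\]
Thus $\|w_j-w_i\|\ge\eta(j-i)\varphi/2$ for $i\le j$ in the phase. Let $h=p'-p$, and let $y$ be the root mean square of $\|F_j^\theta\|$ over the phase. There are two cases.
\begin{itemize}
\item If $y\ge2\varphi$, the contribution of the phase to $X$ is at most one third of its contribution to $Y$.
\item If $y<2\varphi$, we claim that $\eta h\le160/(\mu\tau)$. This is clear for $h=1$. For $h\ge2$, choose $i$ among the first $\lceil h/4\rceil$ indices and $j$ among the last $\lceil h/4\rceil$ indices, with $\|F_i^\theta\|,\|F_j^\theta\|\le2y$. Then $j-i\ge h/4$ and $\|F_i\|,\|F_j\|\le5\varphi$. Also $\|\theta_j-\theta_i\|\le\tau\eta hy$. Assumption \ref{A2} gives
\[
\frac{\mu\eta h\varphi}8\le\frac{10\varphi}\tau+2L\tau\eta h\varphi .
\]
The claim follows since $\varphi>0$ and $\tau\le\mu/(32L)$. So the phase contributes at most $C\varphi^2/(\mu\tau)$ to $X$.
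\end{itemize}
By \eqref{basic}, every phase except the last has $\varphi^2\le200V_{p,p'}$. The last has $\varphi^2\le2\Lambda$. Summing over the phases, and using \eqref{n1} and $\tau\le c\eps\mu/L$, we get
\[
X\le\frac Y3+\frac{C(V_{s,T}+\Lambda)}{\mu\tau}\le\frac Y3+CE+\frac{C\tau L}{\eps\mu}Y\le\frac Y2+CE .
\]
Now \eqref{n2} gives $0.3Y\le g(q_s)-g(q_T)+CE$. Since $X+Y\le1.5Y+CE$, this proves \eqref{descent}.
\end{proof}

\begin{cor}\label{C1}
Assume Assumption \ref{A1}, and run \eqref{gda}--\eqref{rule} with $\eta\le c\eps/L$.
\begin{enumerate}
\item[(a)] Suppose that $g\in C^2$, that $g^*=\inf_\theta\sup_wg>-\infty$, and that for some $\mu>0$
\begin{equation}\label{inj}
\|\nabla g(w,\theta)-\nabla g(w',\theta)\|\ge\mu\|w-w'\|\qquad\text{for all }w,w',\theta .
\end{equation}
If $\tau\le c\eps\mu/L$, then for every initial point
\[
\eta\sum_{t\ge0}\|F_t\|^2\le10\big(g(q_0)-g^*\big)+\frac{C\|F_0\|^2}{\eps\mu\tau}.
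\]
In particular, $\nabla g(q_t)\to0$ and $\min_{t<T}\|\nabla g(q_t)\|=O(T^{-1/2})$.
\item[(b)] Suppose that $g\in C^2$ has an invertible Hessian at each stationary point. For every compact set $K$ there is $\tau_0>0$ such that, if $\tau\le\tau_0$, every trajectory that stays in $K$ converges geometrically to a stationary point.
\item[(c)] Suppose only that the iterates stay in a set on which $w$ has diameter at most $D$ and $g$ has oscillation at most $\omega$. Let $0<\rho\le LD$, $\eta=c\eps/L$, $\tau=c\eps\rho/(LD)$, and $\|g_w(q_0)\|\le\rho$. Then $\|\nabla g(q_t)\|\le\rho$ for some
\[
t\le\frac{CL^3D^2}{\eps^3\rho^4}\Big(\omega+\frac{LD^2}{\eps^2}+\frac{\|g_\theta(q_0)\|^2}L\Big).
\]
\end{enumerate}
\end{cor}

\begin{proof}[Proof (For Corollary \ref{C1})]
(a) Condition \eqref{inj} and the Lipschitz bound imply Assumption \ref{A2} on the whole space. Differentiating \eqref{inj} gives $\|\nabla^2g(q)(\xi,0)\|\ge\mu\|\xi\|$ for all $\xi\in\R^M$. Hence the function $\|g_w\|$ has a gradient of norm at least $\mu$ wherever it is positive.

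Let $q'$ minimize the coercive function $\|g_w(\cdot)\|+\frac\mu2\|\cdot-q_T\|$. By the previous sentence $g_w(q')=0$, and by minimality $\|q'-q_T\|\le2\|F_T\|/\mu$. Concavity gives $g(q')\ge g^*$. Since $\|\nabla g(q_T)\|\le\|F_T\|/\tau$ and $L/\mu\le1/\tau$, smoothness yields $g(q_T)\ge g^*-4\|F_T\|^2/(\mu\tau)$.

With the notation of the preceding proof and $s=0$, inequality \eqref{n1} now gives $5(g^*-g(q_T))\le CE+Y/2$ for small $c$. Insert this in \eqref{descent}, absorb $Y/2$, and let $T\to\infty$.

(b) We check Assumption \ref{A2}. If it fails for every $\mu$, there are points $q^n,\hat q^n\in K$ with
\[
\|\nabla g(q^n)\|+\|\nabla g(\hat q^n)\|+L\|\theta^n-\hat\theta^n\|<\|w^n-\hat w^n\|/n .
\]
Along a subsequence they converge to stationary points $(w,\theta)$ and $(\hat w,\theta)$. If $w=\hat w$, invertibility of the Hessian bounds $\|q^n-\hat q^n\|$ by a fixed multiple of $\|\nabla g(q^n)\|+\|\nabla g(\hat q^n)\|$, a contradiction. If $w\ne\hat w$, every $w_a=aw+(1-a)\hat w$ with $a\in[0,1]$ maximizes $g(\cdot,\theta)$. The function $g(w_a,\cdot)-ag(w,\cdot)-(1-a)g(\hat w,\cdot)$ is nonnegative and vanishes at $\theta$, so $g_\theta(w_a,\theta)=0$. The whole segment is then stationary, again a contradiction.

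So \eqref{descent} applies for small $\tau$. As $g$ is bounded on $K$, we get $F_t\to0$ and $\Delta q_t\to0$. Since $K$ contains finitely many stationary points, $q_t$ converges to one of them, say $\bar q$. Near $\bar q$ we have $\|q_s-\bar q\|=O(\|F_s\|)$ and $|g(q_s)-g(\bar q)|=O(\|F_s\|^2)$. Letting $T\to\infty$ in \eqref{descent} gives $\sum_{t\ge s}\|F_t\|^2\le A\|F_s\|^2$ for some $A>1$ and all large $s$. These tail sums therefore contract by the factor $1-1/A$ at each step.

(c) Suppose $\|\nabla g(q_t)\|>\rho$ for all $t<T$. Then Assumption \ref{A2} holds on $\{q_0,\dots,q_{T-1}\}$ with $\mu=\rho/D$. Since $\eps\mu\tau=L\tau^2/c$, inequality \eqref{descent} gives
\[
\eta\tau^2\rho^2T\le5\omega+\frac CL\Big(\frac{\rho^2}{\tau^2}+\|g_\theta(q_0)\|^2\Big).\qedhere
\]
\end{proof}

\paragraph{Some remarks.}
\begin{itemize}
\item Condition \eqref{inj} holds if $g$ is $\mu$-strongly concave in $w$. It also holds for $g=\phi(\theta)+\ip w{A\theta}-h(w)$, with $\phi$ smooth, $h$ smooth and convex (possibly zero), and $AA^\top\succeq\mu^2I$. This includes \eqref{ex}. The idea that coupling can replace curvature also underlies the ``sufficiently bilinear'' condition of \citet{abernethy}.
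\item The class in (a) contains smooth non-convex minimization. For that problem no first-order method has a dimension-free worst-case rate better than $T^{-1/2}$ \citep{carmon}.
\item By Sard's theorem, if $g\in C^2$ then the hypothesis of (b) holds for $g(q)-\ip aq$ for almost every $a$. The confinement in (b) and (c) is automatic for initial points in a box on whose faces $(g_w,-g_\theta)$ points inward. Indeed, by the Lipschitz bound, such a box is invariant under all coordinatewise rates in $[0,1/L]$.
\item The order $\rho^{-4}$ in (c) is that of smoothed GDA \citep{zhang}, and we do not claim that it is optimal. Limit points are shown to be stationary, and not necessarily local minimax points.
\end{itemize}

\subsection{Convex Generator}

For a convex generator, neither nondegeneracy nor separation of time scales is needed.

\begin{theo}\label{T2}
Assume Assumption \ref{A1}. Let $g$ be convex in $\theta$, with a nonempty set $\mathcal Z$ of saddle points. Run \eqref{gda}--\eqref{rule} with $\tau=1$ and $\eta\le c\eps/L$. Let $q^*$ be the point of $\mathcal Z$ nearest to $q_0$, and put $D=\|q_0-q^*\|$.
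\begin{enumerate}
\item[(a)] The iterates satisfy $\|q_t-q^*\|\le2D$ and converge to a saddle point. For all $t\ge0$,
\[
\|\nabla g(q_t)\|\le\frac{CD}{\eps\eta(t+1)}.
\]
\item[(b)] If $\|\nabla g(q)\|\ge\mu\dist(q,\mathcal Z)$ whenever $\|q-q^*\|\le2D$, for some $\mu>0$, then
\[
\|\nabla g(q_t)\|\le2e^{-\eps\eta\mu t/C}\|\nabla g(q_0)\| .
\]
\end{enumerate}
\end{theo}

\begin{proof}[Proof (For Theorem \ref{T2})]
We may assume $F_0\ne0$. Then $F_t\ne0$ for all $t$, because $\|\Delta F_t\|\le1.1\eta L\|F_t\|$. Put $\lambda=10^{-6}b$, and take $c$ so small that $C_1\eta L\le\lambda$.

\emph{Step 1: the energy cannot stagnate.} Fix $s$ and put $\varphi=\|F_s\|$. Let $\bar q\in\mathcal Z$ be nearest to $q_s$, and put $d=\|q_s-\bar q\|$. Apply Proposition \ref{Pdiss} with $\ell=0$ at a time where $\max_{s\le j\le t}\|F_j\|$ is attained. With \eqref{basic}, this gives
\begin{equation}\label{c1}
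\|F_t\|^2\le1.14\varphi^2\qquad\text{for all }t\ge s .
\end{equation}
Suppose that $W_j>(1-\lambda)W_s$ for all $j\in[s,t]$. Then $\|F_j\|^2\ge0.88\varphi^2$ for these $j$, and Proposition \ref{Pdiss} gives $\frac b3V_{s,t}\le2\lambda\varphi^2$. By \eqref{basic}, $\|m_t-m_j\|\le0.004\varphi$. Since $\|e_j\|\le1.07b\varphi$, it follows that $\|F^w_t-F^w_j\|\le0.05\varphi$, and so
\begin{equation}\label{c2}
|\ip{F^w_t-F^w_j}{v^w_j}|\le0.06\varphi^2 .
\end{equation}
Write $y_j=\|F^\theta_j\|$, and let sums run over $s\le j<t$. Monotonicity gives $\ip{F_t}{q_t-\bar q}\ge0$, hence $\eta\sum\ip{F_t}{v_j}\le1.07\varphi d$. Using \eqref{c2} and $\ip{F_j^w}{v_j^w}\ge0.9(\|F_j\|^2-y_j^2)$, we get
\begin{equation}\label{c3}
\eta\sum\big(0.73\varphi^2-0.9y_j^2-1.07\varphi y_j\big)\le1.07\varphi d .
\end{equation}
Next, add \eqref{mixed} along the cycle $\bar q\to q_t\to q_{t-1}\to\dots\to q_s\to\bar q$. Since $w_t=w_s-\eta\sum v_j^w$, we obtain
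\[
\eta\sum\Big(\ip{F^\theta_{j+1}}{F^\theta_j}+\ip{F^w_t-F^w_j}{v_j^w}\Big)\le\ip{F_t^w}{w_s-\bar w}+\ip{F^\theta_s}{\theta_s-\bar\theta}.
\]
For small $c$ we have $\ip{F^\theta_{j+1}}{F^\theta_j}\ge y_j^2-0.01\varphi^2$. Thus
\begin{equation}\label{c4}
\eta\sum\big(y_j^2-0.07\varphi^2\big)\le2.07\varphi d .
\end{equation}
Add \eqref{c3} and twice \eqref{c4}. As $0.59\varphi^2+1.1y^2-1.07\varphi y\ge0.32\varphi^2$ for all $y$, we find $t-s\le17d/(\eta\varphi)$. Also $\eta\varphi\le\eta Ld\le d$. So the first time $s^+>s$ with $W_{s^+}\le(1-\lambda)W_s$ is finite, and
\begin{equation}\label{c5}
s^+-s\le\frac{18\dist(q_s,\mathcal Z)}{\eta\|F_s\|}.
\end{equation}
Define $t_0=0$, $t_{k+1}=t_k^+$ and $\varphi_k=\|F_{t_k}\|$. By \eqref{basic},
\begin{equation}\label{c6}
\varphi_k\le1.07(1-\lambda)^{(k-l)/2}\varphi_l\qquad(l\le k).
\end{equation}

\emph{Step 2: the iterates are bounded.} Extend $r_t$ to all coordinates by $r_0=0$ and $\Delta r_t=\eta(v_t-F_t/2)$. Then $z_t=q_t+r_t$ satisfies $\Delta z_t=-\eta F_t/2$. For any $\bar q\in\mathcal Z$, set $\Phi_t=\|z_t-\bar q\|^2+\|r_t\|^2$, so that $\|q_t-\bar q\|^2\le2\Phi_t$. We have
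\begin{align}
\Delta\Phi_t&=-\eta\ip{F_t}{q_t-\bar q}+2\eta\ip{r_t}{v_t-F_t}+\eta^2\big(\tfrac14\|F_t\|^2+\|v_t-\tfrac12F_t\|^2\big)\notag\\
&\le-2b\eta\sum_{i\le M}|r_t^if_t^i|+\eta^2\|F_t\|^2 .\label{c7}
\end{align}
Here we used that $v^\theta_t=F^\theta_t$, and that in \eqref{rule} the relay has size $3b|f_t|$ while $|e_t+o_t|\le2b|f_t|$.

Take $\bar q=q^*$. For $t_k\le t\le t_{k+1}$, inequalities \eqref{c1}, \eqref{c5} and \eqref{c7} give $\Phi_t\le\Phi_{t_k}+30\eta\varphi_k\sqrt{\Phi_{t_k}}$. Hence $\sqrt{\Phi_t}\le\sqrt{\Phi_{t_k}}+15\eta\varphi_k$. By \eqref{c6}, $\sum_k\varphi_k\le CLD/\eps$. Thus $\sqrt{\Phi_t}\le(1+Cc)D\le\sqrt2D$ for all $t$, and $\|q_t-q^*\|\le2D$.

\emph{Step 3: the rates.} Let $t_k\le t<t_{k+1}$. By \eqref{c5} and \eqref{c6},
\[
t+1\le\sum_{l\le k}\frac{36D}{\eta\varphi_l}\le\frac{CD}{\eps\eta\varphi_k}.
\]
Since $\|F_t\|\le1.07\varphi_k$, this is the bound in (a). Under the error bound, \eqref{c5} gives $t<18(k+1)/(\eta\mu)$, and (b) follows from \eqref{c1} and \eqref{c6}.

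\emph{Step 4: the iterates converge.} By Step 3, $\sum\|F_t\|^2<\infty$. So \eqref{c7} shows that $\Phi_t$ converges for every $\bar q\in\mathcal Z$, and that $\sum_t|r^i_tf^i_t|<\infty$ for $i\le M$. By \eqref{taylor}, $|\Delta\psi(r_t^i)|\le2\eta|r_t^if_t^i|+\eta^2(f^i_t)^2$. Hence $r^w_t$ converges.

Let $\bar q$ and $\hat q$ be cluster points of $(q_t)$. Both lie in $\mathcal Z$. Subtracting the two corresponding sequences $\Phi_t$ shows that $\ip{z_t}{\bar q-\hat q}$ converges. Since $z_t=(w_t+r_t^w,\,(\theta_t+\theta_0)/2)$, comparing the two subsequential limits gives $\|\bar w-\hat w\|^2+\frac12\|\bar\theta-\hat\theta\|^2=0$.
\end{proof}

\paragraph{Learning rate and GANs training.}
\begin{itemize}
\item For fixed $\eps$ and $\eta=c\eps/L$, the bound in (a) is $O(LD/T)$. No deterministic first-order method has a better dimension-free order \citep{yoon}.
\item Proposition \ref{Pshared} and Theorem \ref{T2} determine which patterns of shared rates can succeed. Partition each player's coordinates into groups, with one nonnegative rate per group. If both players have a group of size at least two, no control converges on all smooth convex-concave problems. Otherwise one player has only singletons. After exchanging the players if necessary, that player attains the optimal order while the other keeps a constant rate.
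\end{itemize}

\subsection{Sharpness of Time Scale and Clipping}

The following bounds hold for all controls, including those chosen with full knowledge of $g$.

\begin{prop}\label{Plower}
Let $\eps\in(0,1/10]$, $\eta>0$ and $M=N=1$.
\begin{enumerate}
\item[(a)] Let $g$ be given by \eqref{ex}, which satisfies the hypotheses on $g$ in Corollary \ref{C1}(a). If $\tau\ge6\eps\mu/L$, every trajectory of \eqref{gda} with $q_0\ne0$ has $\inf_t\|\nabla g(q_t)\|>0$.
\item[(b)] Allow both players arbitrary rates in $[(1-\eps)\eta,(1+\eps)\eta]$. If $\eta\ge2.5\eps/L$, the gradient norm never decreases on $g=Lw\theta$. If $\eta<2.5\eps/L$, then on $g=\sigma w\theta$ with $0<\sigma\le L$,
\[
\|\nabla g(q_T)\|\ge\sigma\big(1-5\eps^2\sigma/L\big)^{T/2}\|q_0\| .
\]
For $T\ge1$ and $\sigma=L\min\{1,1/(10\eps^2T)\}$, the right side is at least $\sigma\|q_0\|/\sqrt2$.
\end{enumerate}
\end{prop}

Thus the condition $\tau\le c\eps\mu/L$ in Theorem \ref{T1} is sharp up to a universal constant. So are the condition $\eta\le c\eps/L$ in Theorem \ref{T2}, the resulting rate $LD/(\eps^2T)$ for $T\ge\eps^{-2}$, and the exponent $\eps^2\mu T/L$ of the linear rate.

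\begin{proof}[Proof (For Proposition \ref{Plower})]
(a) Put $\vartheta=\theta/\tau$, $\sigma=\mu\tau$ and $\ell=L\tau^2/2$, so that $\ell\ge3\eps\sigma$. A step reads $\Delta w=\eta u\sigma\vartheta$ and $\Delta\vartheta=\eta(\ell\vartheta-\sigma w)$. Let $k=\eps\min(1,\sigma/\ell)$. The form $Q=w^2+\vartheta^2-2kw\vartheta$ is positive definite, so by convexity
\[
\Delta Q\ge2\eta\Big[k\sigma w^2+(\ell-ku\sigma)\vartheta^2+\big((u-1)\sigma-k\ell\big)w\vartheta\Big].
\]
The mixed coefficient has absolute value at most $2\eps\sigma$. The two diagonal coefficients are positive, with product at least $k\sigma\ell/2\ge\eps^2\sigma^2$. Hence $Q$ never decreases. The claim follows because $\nabla g$ is an invertible linear map.

(b) On $g=\sigma w\theta$, a step with rates $\alpha,\alpha'$ gives
\begin{align*}
\|q_{t+1}\|^2&=\|q_t\|^2+2(\alpha-\alpha')\sigma w_t\theta_t+\sigma^2\big(\alpha^2\theta_t^2+\alpha'^2w_t^2\big)\\
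&\ge\big(1-2\eps\eta\sigma+0.81\eta^2\sigma^2\big)\|q_t\|^2 .
\end{align*}
The factor is at least $1$ if $\eta\sigma\ge2.5\eps$, and at least $1-5\eps^2\sigma/L$ if $\eta<2.5\eps/L$. We conclude with $\|\nabla g(q)\|=\sigma\|q\|$ and Bernoulli's inequality.
\end{proof}

\end{document}
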